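\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ptwo}{\mathcal{P}_2}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\la}{\langle}
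\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}

\title[A sharp threshold for saddle avoidance in Wasserstein space]{Wasserstein gradient flows can converge to strict saddles: a sharp threshold for saddle avoidance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In finite dimensions, a randomly initialized gradient flow almost surely does not converge to a strict saddle point.
We show that this principle fails in the mean-field limit, where training is a Wasserstein gradient flow.
We construct a smooth objective of two-layer type, with bounded second variation, for which a single strict saddle attracts every initial law obeying prescribed Gaussian-type bounds.
With $N$ independently initialized particles, the flow stays near this saddle up to time $\exp(N^\kappa)$, for some $\kappa>0$.
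We then identify the threshold at which the principle is restored.
One Gaussian perturbation of the initial law almost surely rules out every saddle whose instability is strictly stronger than the negative curvature available to an individual particle, and in our counterexample the two rates are equal.
The counterexample repeatedly transfers the unstable component of the state to a group of particles of vanishing mass.
The avoidance theorem rests on a cone condition for the flow lifted to a Hilbert space of random variables.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
A basic explanation for the success of gradient methods on nonconvex problems is that they do not end at strict saddle points.
For a smooth function on a Euclidean space, the initial points attracted to critical points with a negative Hessian eigenvalue form a null set \cite{Shub,LSJR}, even if these critical points are degenerate or not isolated \cite{PP}.
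Wide neural networks and other particle methods are commonly analyzed in the mean-field limit, in which the state is a probability measure and training is a Wasserstein gradient flow \cite{CB,MMN}.
For objectives that are not convex in the measure, such as those of networks with a bottleneck or an attention layer, saddle avoidance is the natural way to turn information on the landscape into a guarantee for training.

Does a Wasserstein gradient flow avoid strict saddles once its initial law is randomly perturbed?
Kim and Suzuki \cite{KS}, in their analysis of in-context feature learning, linearize the flow at a saddle and argue from the center-stable manifold theorem that saddles are almost always avoided.
Yamamoto, Kim, and Suzuki \cite{YKS} reach approximate second-order stationarity by injecting Hessian-guided noise whenever the flow slows down, and Lascu and Suzuki \cite{LS} use a Newton-type method.
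These works leave open the case of the unmodified flow of a general smooth objective.
The obstacle is that the Wasserstein Hessian contains a multiplication operator.
This operator can change by an amount of order one when an arbitrarily small mass is moved, so that the dynamics near a saddle need not be a small Lipschitz perturbation of its linearization.

In this paper, we answer the question in the negative (Theorem~\ref{thm:trap}).
We also prove that avoidance does hold when the saddle is more unstable than any individual particle can be (Theorem~\ref{thm:avoid}).
The counterexample lies exactly on the boundary of this condition.

\subsection{Objective and training dynamics}
Let $\Ptwo(\R^d)$ be the space of probability measures with finite second moment, with the Wasserstein distance $W_2$.
Our model objective is
\begin{equation}\label{eq:model}
  F(\mu)=\int V\dd\mu+R\Bigl(\int\Phi\dd\mu\Bigr).
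\end{equation}
Here $\Phi(\theta)\in\R^k$ lists the outputs of a unit with parameter $\theta\in\R^d$, the function $R$ is a possibly nonconvex loss, and $V$ is a regularizer.
The Wasserstein gradient of $F$ is the field $G(\mu,\theta)=\nabla V(\theta)+D\Phi(\theta)^\top\nabla R$, where derivatives of $R$ are evaluated at $\int\Phi\dd\mu$.
The gradient flow $(\mu_t)_{t\ge0}$ transports $\mu_0$ along the characteristics
\begin{equation}\label{eq:flow}
  \dot\theta(t)=-G(\mu_t,\theta(t)).
\end{equation}
If $\mu_0$ is an empirical measure, then \eqref{eq:flow} is the gradient flow of a network of finite width.

The second variation of \eqref{eq:model} has two parts,
\begin{equation}\label{eq:AK}
  A(\mu,\theta)=\nabla^2V(\theta)+\sum_{i=1}^k\partial_iR\;\nabla^2\Phi_i(\theta),
  \qquad
  K(\mu,\theta,\theta')=D\Phi(\theta)^\top\,\nabla^2R\;D\Phi(\theta').
\end{equation}
The matrix $A$ is the curvature felt by one particle when the others are frozen, and $K$ describes the interaction.
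The Hessian of $F$ at $\mu$ is the self-adjoint operator
\[
  (H_\mu h)(\theta)=A(\mu,\theta)h(\theta)+\int K(\mu,\theta,\theta')h(\theta')\dd\mu(\theta')
\]
on $L^2(\mu;\R^d)$.
We compare two rates:
\begin{equation}\label{eq:rates}
  \lambda(\mu_*)\coloneqq-\inf\spec H_{\mu_*},
  \qquad
  \gamma(\mu_*)\coloneqq\lim_{\delta\downarrow0}\ \sup_{W_2(\mu,\mu_*)\le\delta}\ \sup_{\theta\in\R^d}\ \bigl(-\min\spec A(\mu,\theta)\bigr)_+.
\end{equation}
A measure $\mu_*$ is \emph{critical} if $G(\mu_*,\cdot)=0$ $\mu_*$-a.e., and it is a \emph{strict saddle} if, in addition, $\lambda(\mu_*)>0$.
Note that $\gamma(\mu_*)$ takes into account points outside the support of $\mu_*$.

\subsection{Main results and assumptions}
For $B\ge1$, let $\Ucal_B$ be the set of $\mu\in\Ptwo(\R^4)$ such that $\int|\theta|^4\dd\mu\le B^4$ and the first marginal of $\mu$ has a density $f$ with
\[
  B^{-1}\e^{-Bx^2}\le f(x)\le B\e^{-x^2/B}\qquad(x\in\R).
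\]

\begin{theorem}[An attracting strict saddle]\label{thm:trap}
For every $B\ge1$, there exist a point $\theta_*\in\R^4$ and an objective of the form \eqref{eq:model} with the following properties.
The objective is bounded below, $R\in C_c^\infty(\R^5)$, the maps $\nabla^2V$ and $D\Phi$ are smooth and bounded together with all their derivatives, and:
\begin{enumerate}
\item The measure $\mu_*=\delta_{\theta_*}$ is a strict saddle with $\lambda(\mu_*)=\gamma(\mu_*)=1$.
\item For every $\mu_0\in\Ucal_B$, we have $W_2(\mu_t,\mu_*)\to0$, and every characteristic converges to $\theta_*$.
\item There exist $\kappa>0$ and a function $\varepsilon$ with $\varepsilon(t)\to0$ as $t\to\infty$ such that the following holds.
If $\mu_0^N$ is the empirical measure of $N$ independent samples from some $\mu_0\in\Ucal_B$, then, with probability tending to one as $N\to\infty$,
\[
  W_2(\mu_t^N,\mu_*)\le\varepsilon(t)\qquad\text{for all }0\le t\le\exp(N^\kappa).
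\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:class}
For large $B$, the class $\Ucal_B$ contains any prescribed compact family of nondegenerate Gaussian laws.
By the change-of-variables formula, it also contains their images under all $C^1$ maps $\Id+\xi$ with $|\xi|\le1$ and $\|D\xi\|\le1/2$.
Thus no randomization of the mean, of the covariance, or of such a map $\xi$ avoids the saddle.
In contrast, if $N$ is fixed and $\mu_0$ is absolutely continuous, the finite-dimensional theorem shows that $\mu_t^N$ almost surely does not converge to $\mu_*$.
\end{remark}

The positive results do not need the form \eqref{eq:model}.
They use only the following regularity of the lifted objective $\tF(X)\coloneqq F(\Law X)$.

\begin{assumption}[Bounded second variation]\label{ass:reg}
There are jointly continuous maps $G(\mu,\theta)$, $A(\mu,\theta)$, and $K(\mu,\theta,\theta')$ such that $A$ and $K$ are bounded, $A=D_\theta G$ is symmetric, and $K(\mu,\theta',\theta)=K(\mu,\theta,\theta')^\top$.
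On any probability space, $\tF$ is differentiable on $L^2$ with $\nabla\tF(X)=G(\Law X,X)$, and
\begin{equation}\label{eq:segment}
  \nabla\tF(Y)-\nabla\tF(X)=\int_0^1H_{X+\tau(Y-X)}(Y-X)\dd\tau.
\end{equation}
Here $H_XD\coloneqq A(\Law X,X)D+\E'[K(\Law X,X,X')D']$, and $\E'$ is the expectation over an independent copy $(X',D')$ of $(X,D)$.
\end{assumption}

Differentiation under the integral shows that \eqref{eq:model} satisfies this assumption if $V$, $\Phi$, and $R$ are $C^2$ and $\nabla^2V$, $D\Phi$, $D^2\Phi$, $\nabla R$, and $\nabla^2R$ are bounded.
In particular, the objective of Theorem~\ref{thm:trap} satisfies it.
So does every pairwise interaction energy whose kernel has bounded continuous second derivatives.

\begin{theorem}[Avoidance above the threshold]\label{thm:avoid}
Suppose that Assumption~\ref{ass:reg} holds.
Let $\rho\in\Ptwo(\R^d)$, and let $\xi$ be a Gaussian random element of $L^2(\rho;\R^d)$ whose law has full support.
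Then, almost surely, the flow starting from $(\Id+\xi)_\#\rho$ does not converge in $W_2$ to any critical point $\mu_*$ with $\lambda(\mu_*)>\gamma(\mu_*)$.
\end{theorem}

The perturbation is applied once, may be arbitrarily small, and uses no information about $F$.
The saddles may be degenerate or form a continuum, and individual particles are not assumed to converge.
For convex losses, we record that no threshold is needed when the particles do converge.

\begin{proposition}[Curvature on the support of the limit]\label{prop:pointwise}
Suppose that Assumption~\ref{ass:reg} holds, that $\mu_0$ is absolutely continuous, that $W_2(\mu_t,\mu_*)\to0$, and that $\mu_0$-a.e.\ characteristic converges.
Then $A(\mu_*,\cdot)\succeq0$ $\mu_*$-a.e.
In particular, if $F$ has the form \eqref{eq:model} with $R$ convex, then $\mu_*$ is not a strict saddle.
\end{proposition}

\subsection{Proof strategy: an exchange with vanishing mass}
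In Theorem~\ref{thm:trap}, the unstable variable is the mean $m$ of one coordinate, and left alone it obeys $\dot m=m$.
The tail of the initial law serves as a reservoir, in which another coordinate $y$ of each particle contracts like $\e^{-t}$.
From time to time, a small group of particles is carried from the reservoir to a window where $y$ is unstable at the same rate as $m$.
Let $q$ be the suitably normalized mean of $y$ over this group.
Since $m$ and $q$ grow at the same rate, a very weak symmetric coupling can turn the $m$-axis onto the $q$-axis.
The variable $m$ then inherits the exponentially small value of $q$, and the group is discarded.
The masses of the groups and the strength of the coupling tend to zero, so the mechanism leaves no trace in the Hessian at the limit.
A system of $N$ particles behaves in the same way as long as its reservoir supplies new groups.

If $\lambda>\gamma$, then no group of small mass can keep up with the unstable mode.
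We express this by a one-sided estimate on the lifted Hessian, which holds although that Hessian need not be continuous in operator norm.
The estimate gives an invariant cone for differences of trajectories, and the cone gives Theorem~\ref{thm:avoid}.

\subsection{Related work}

\paragraph{Saddle avoidance in finite dimensions}
Besides \cite{Shub,LSJR,PP}, we mention the non-autonomous center-stable set theorem of Mu\c{s}at and Boumal \cite{MB}.
Proposition~\ref{prop:pointwise} is a continuous-time argument of the same kind, applied to single particles.
Du et al.\ \cite{Du} show that gradient descent can need time exponential in the dimension to pass a chain of saddles.
In Theorem~\ref{thm:trap}, the delay occurs at one saddle of one fixed objective, and it becomes infinite in the mean-field limit.

\paragraph{Second-order theory in Wasserstein space}
Chizat and Bach \cite{CB} exclude non-optimal limits for convex losses by using homogeneity, and \cite{PPP} treats further nonlinearities.
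The closest works to ours are \cite{KS,YKS,LS}; see \cite{KNS} for a finite-sample analysis of the method of \cite{YKS}.
Perturbing a measure by a Gaussian vector field is an idea from \cite{KS,YKS}.
The analyses in \cite{YKS,LS} concern a regime in which the multiplication part of the Hessian is small when the gradient is small; compare Example~\ref{ex:gamma0}.
Theorem~\ref{thm:trap} shows that almost-sure avoidance is not a general property of Wasserstein gradient flows.
It makes no claim about the particular landscape studied in \cite{KS}.

\paragraph{Lifting and nonlocal gradient flows}
The lifting to random variables is due to Lions; see \cite[Chapter~5]{CD}.
We take the segment formula \eqref{eq:segment}, with its splitting into a multiplication operator and a norm-continuous compact operator, from Isobe \cite[Section~5.2]{Isobe}.
There it is combined with the method of \cite{FIP} to prove a \L{}ojasiewicz--Simon inequality when the multiplication part is coercive.
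Park and Pego \cite{ParkPego} show that an infinite succession of ever lighter groups of particles, released from an unstable region, can prevent a nonlocal gradient flow from converging.
Our construction also uses such a succession, but in order to force convergence from a large set of initial laws.

\subsection{Organization of the paper}
Section~\ref{sec:lift} sets up the lifted flow.
Sections~\ref{sec:construction} and~\ref{sec:trap} construct the counterexample and prove Theorem~\ref{thm:trap}.
Section~\ref{sec:avoid} proves the positive results, and Section~\ref{sec:examples} discusses their scope.
Two estimates are proved in Appendix~\ref{sec:technical}.

\section{Lifting and well-posedness}\label{sec:lift}

\paragraph{Notation}
For a probability space $\Omega$, we write $\Hs=L^2(\Omega;\R^d)$, with inner product $\la\cdot,\cdot\ra$ and norm $\|\cdot\|$.
The Euclidean norm is $|\cdot|$.
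Inequalities between symmetric operators are meant in the sense of quadratic forms.

Under Assumption~\ref{ass:reg}, the operators $H_X$ are self-adjoint and uniformly bounded, so $\nabla\tF$ is Lipschitz.
In particular, $\mu\mapsto\|G(\mu,\cdot)\|_{L^2(\mu)}$ is continuous in $W_2$, and the equation $\dot X=-\nabla\tF(X)$ defines a global flow $X_t=\Psi_t(X_0)$ on $\Hs$.
The laws $\mu_t=\Law X_t$ form the gradient flow, and $X_t$ is the image of $X_0$ under the characteristics \eqref{eq:flow}.
Since $A$ is bounded, the characteristics define bi-Lipschitz homeomorphisms of $\R^d$.

The map $X\mapsto H_X$ is in general not continuous in operator norm.
However, $X\mapsto H_XD$ is continuous for each $D$ by dominated convergence, and this suffices for directional derivatives of the flow.

\begin{lemma}[Directional derivative of the flow]\label{lem:gateaux}
For $t\ge0$ and $X\in\Hs$, there is a bounded invertible operator $L_{t,X}$ on $\Hs$ such that
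$(\Psi_t(X+\tau h)-\Psi_t(X))/\tau\to L_{t,X}h$ as $\tau\to0$, for every $h\in\Hs$.
\end{lemma}
\begin{proof}
The equation $\dot D_t=-H_{X_t}D_t$ has a bounded, strongly continuous coefficient, so it can be solved forward and backward in time.
Let $L_{t,X}h\coloneqq D_t$, where $D_0=h$.
By \eqref{eq:segment}, the difference quotient $D_t^\tau$ solves $\dot D_t^\tau=-H_t^\tau D_t^\tau$, where $H_t^\tau$ is the average of $H_Z$ over the segment from $\Psi_t(X)$ to $\Psi_t(X+\tau h)$.
These operators are uniformly bounded and converge strongly to $H_{X_t}$.
Gronwall's inequality and dominated convergence give
$\|D_t^\tau-D_t\|\le C_t\int_0^t\|(H_u^\tau-H_{X_u})D_u\|\dd u\to0$.
\end{proof}

\section{Construction of the objective}\label{sec:construction}
Fix $B\ge1$, set $\theta_*\coloneqq(0,0,0,-B-1)$, and use the coordinates $(x,y,z,w)\coloneqq\theta-\theta_*$.
The construction has one large parameter $\ell$.
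Put
\[
  \nu\coloneqq\frac1{100B},\qquad p\coloneqq\bigl\lceil64(B/\nu+1)\bigr\rceil+1,\qquad s_0\coloneqq\bigl\lceil\e^{\nu\ell^2}\bigr\rceil.
\]
In this section and the next, constants $C$ depend only on $B$.
The symbol $o(1)$ denotes a quantity that tends to zero as $\ell\to\infty$, uniformly in everything except $B$.
We fix $\ell$ large enough for all the estimates below.

\subsection{The regularizer and the features}
Choose smooth functions $\alpha_1$, $b_1$, $U_1$ on $\R$, independent of $\ell$, as follows.
\begin{itemize}
\item $\alpha_1$ vanishes outside $[1,6]$, equals $2$ on $[2,5]$, and is monotone on $[1,2]$ and on $[5,6]$.
\item $b_1$ takes values in $[0,1]$, vanishes outside $[3,5]$, and equals $1$ on $[7/2,9/2]$.
\item $U_1(x)=x^2/2$ for $x\le1$, $U_1'>2\alpha_1'$ on $[1,2]$, $U_1'\ge0$ on $[2,3]$, and $U_1'=0$ on $[3,\infty)$.
\end{itemize}
Let $\alpha(x)=\alpha_1(x/\ell)$, $b(x)=b_1(x/\ell)$, and $U(x)=U_1(x/\ell)$.
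Choose also smooth functions $T$ and $\psi$ with
\begin{gather*}
  T(x)=x\ \text{ for }x\le6\ell,\qquad 1\le T'(x)\le\e^{\nu x^2},\qquad T'(x)=\e^{\nu x^2}\ \text{ for }x\ge7\ell,\\
  \psi=0\ \text{ on }(-\infty,\ell],\qquad0\le\psi'\le1,\qquad\psi'=1/T'\ \text{ on }[2\ell,\infty).
\end{gather*}
Then $0\le\psi\le7\ell$.
We call $\{x\le\ell\}$ the \emph{well}, $\{3\ell\le x\le5\ell\}$ the \emph{window}, and $\{x\ge6\ell\}$ the \emph{reservoir}.
Define
\begin{align*}
  V&\coloneqq U(x)+\tfrac12(y^2+z^2+w^2)-\alpha(x)(1-\cos y),\\
  \Phi&\coloneqq\bigl(z,\ w,\ \psi(x),\ b(x)\sin y,\ b(x)^2\bigr),
\end{align*}
and denote the components of $\int\Phi\dd\mu$ by $(m,c,P,Q,J)$.

\subsection{The loss}
The moment $c$ will decrease to zero, and $s\coloneqq1/c$ will serve as a clock with nominal speed
\[
  \omega(s)\coloneqq\e^{-\sqrt s}.
\]
Three smooth functions of the clock switch the parts of the mechanism on and off.
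The first is a nondecreasing function $\eta$ with $\eta=0$ for $s\le s_0-1$ and $\eta=1$ for $s\ge s_0$.
The other two, $\sigma$ and $S$, vanish for $s\le s_0$ and are $1$-periodic on $[s_0,\infty)$.
On a period $[j,j+1]$, where $j\ge s_0$ is an integer, $\sigma$ is $\ell$ times a fixed nonnegative function with compact support in $(j,j+\frac12)$ and integral $6$.
The symmetric $2\times2$ matrix $S$ is given there by
\[
  S\coloneqq-(u'u^\top+uu'^\top),\qquad u(s)\coloneqq\bigl(\cos\vartheta(s-j),\ \sin\vartheta(s-j)\bigr)^\top,
\]
where $\vartheta$ is a fixed smooth function equal to $0$ near $[0,\frac12]$ and to $\pi/2$ near $1$.
Since $u'=-Su$, the solution of $M'=-SM$ with $M(j+\frac12)=\Id$ has first column $u$.
Hence
\begin{equation}\label{eq:swap}
  M(j+1)_{11}=0.
\end{equation}

Next, choose a smooth function $\chi$ with $\chi(a)=0$ for $a\le1/4$, $\chi(a)=a^{-1/2}$ for $a\ge1/2$, and $0\le\chi(a)\le a^{-1/2}$ for $a>0$.
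For $c>0$, set
\begin{gather*}
  \Gamma\coloneqq s^p\chi(s^{2p}J),\qquad q\coloneqq\Gamma Q,\qquad v\coloneqq(m,q)^\top,\\
  W\coloneqq-\eta(s)m^2+\omega(s)\Bigl(\sigma(s)P+\tfrac12v^\top S(s)v\Bigr),\qquad
  R_0\coloneqq-\tfrac12c^2+\int_0^ca^2\omega(1/a)\dd a+W.
\end{gather*}
We regard $W$ as a function of $(m,s,P,Q,J)$.
Observe that
\begin{equation}\label{eq:Gamma}
  \Gamma\sqrt J\le1\ \text{ for }J\ge0,\qquad\Gamma=J^{-1/2}\ \text{ for }J\ge s^{-2p}.
\end{equation}
For $c\le0$, set $R_0\coloneqq-\frac12c^2-m^2$.
As $c\downarrow0$, each derivative of $R_0+\frac12c^2+m^2$ is bounded by a polynomial in $s$ times $\e^{-\sqrt s}$, locally uniformly in the other variables.
Therefore $R_0\in C^\infty(\R^5)$.
Let $R\in C_c^\infty(\R^5)$ agree with $R_0$ on a neighborhood of the box
\begin{equation}\label{eq:box}
  |m|\le B,\qquad0\le c\le2B+1,\qquad0\le P\le7\ell,\qquad|Q|\le1,\qquad0\le J\le1.
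\end{equation}
The last three constraints hold for every measure.
This completes the definition of $F$, which is bounded below and has the regularity stated in Theorem~\ref{thm:trap}.

\begin{lemma}[The saddle]\label{lem:saddle}
The measure $\mu_*=\delta_{\theta_*}$ is critical, and $\lambda(\mu_*)=\gamma(\mu_*)=1$.
\end{lemma}
\begin{proof}
We have $\Phi(\theta_*)=0$, $\nabla V(\theta_*)=0$, and $\nabla R(0)=0$, so $\mu_*$ is critical.
By \eqref{eq:AK},
\[
  H_{\mu_*}=\diag(\ell^{-2},1,1,1)+\diag(0,0,-2,-1)=\diag(\ell^{-2},1,-1,0).
\]
Since $\nabla R(0)=0$, the matrices $A(\mu,\cdot)$ converge uniformly to $\nabla^2V$ as $\mu\to\mu_*$.
We have $1+V_{xx}\ge1/2$ and $1+V_{yy}\ge2-\alpha$.
A nonnegative function $g$ on $\R$ satisfies $(g')^2\le2\|g''\|_\infty g$, and taking $g=2-\alpha$ gives $V_{xy}^2\le(\alpha')^2\le(2-\alpha)/2$.
Hence $\nabla^2V\succeq-\Id$.
The bound is attained at $x=4\ell$, $y=0$, where $V_{yy}=-1$.
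\end{proof}

\section{Trapping and long-time convergence}\label{sec:trap}
We isolate the property of the initial law that the proof uses.
It is stated with a finite horizon so that it applies to empirical measures.

\begin{definition}[Supply of particles]\label{def:supplied}
Let $n\in[0,\infty]$.
A measure $\mu_0$ is \emph{$n$-supplied} if $\int|\theta|^4\dd\mu_0\le B^4$ and, for every finite $r\in[0,n]$,
\begin{equation}\label{eq:supply}
  \mu_0\{x>\ell,\ T(x)>r\}\le(s_0+r)^{-10},\qquad
  \mu_0\{|T(x)-4\ell-r|\le1\}\ge(s_0+r)^{-p}.
\end{equation}
\end{definition}

\begin{lemma}[Gaussian tails]\label{lem:tails}
Every $\mu_0\in\Ucal_B$ satisfies \eqref{eq:supply} for all $r\ge0$, even with the right-hand sides multiplied by $1/2$ and by $2$, respectively.
\end{lemma}
The proof is given in Appendix~\ref{app:tails}.

\subsection{Equations of motion}
The moment bound in Definition~\ref{def:supplied} gives $|m(0)|\le B$, $\int y^2\dd\mu_0\le B^2$, and $1\le c(0)\le2B+1$.
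As long as $c>0$ and the moments stay near the box \eqref{eq:box}, equation \eqref{eq:flow} gives
\begin{align}
  \dot x&=-U'(x)+\alpha'(x)(1-\cos y)-\omega\sigma\psi'(x)-b'(x)\bigl(W_Q\sin y+2W_Jb(x)\bigr),\label{eq:x}\\
  \dot y&=-y+\alpha(x)\sin y-W_Qb(x)\cos y,\label{eq:y}\\
  \dot m&=(2\eta-1)m-\omega(Sv)_1,\label{eq:m}\\
  \dot s&=\omega-s^4W_s.\label{eq:s}
\end{align}
Subscripts on $W$ denote partial derivatives, so that $W_Q=\omega(Sv)_2\Gamma$ and $W_J=\omega(Sv)_2Q\,\partial_J\Gamma$.
The differences $z-m$ and $w-c$ decay exactly like $\e^{-t}$.
The estimates below show that $s$ increases and $|m|\le B$, so the moments do not leave the box on the time intervals considered.

Let $r(t)\coloneqq\int_0^t(\omega\sigma)(s(t'))\dd t'$.
Two facts follow from \eqref{eq:x} and \eqref{eq:y}.
\begin{enumerate}
\item[(F1)] No characteristic leaves the well, and in the well $\dot x=-x/\ell^2$ and $\dot y=-y$.
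\item[(F2)] A characteristic is in the reservoir at time $t$ if and only if $T(x(0))\ge6\ell+r(t)$.
In that case $T(x(t))=T(x(0))-r(t)$ and $y(t)=\e^{-t}y(0)$.
\end{enumerate}
For (F2), note that $\dot x\le0$ on $\{x\ge5\ell\}$, so the reservoir cannot be entered from outside, and that $\dot x=-\dot r/T'(x)$ and $\dot y=-y$ in the reservoir.

Set $\Delta_j\coloneqq\e^{\sqrt j}$.

\begin{proposition}[Trapping]\label{prop:trap}
Let $\mu_0$ be $n$-supplied, and let $j\ge s_0$ be an integer with $7\ell(j-s_0)\le n$.
Then the clock reaches $j$ at a time $t_j$, and, with $r_j\coloneqq r(t_j)$,
\begin{equation}\label{eq:induction}
\begin{gathered}
  100\Delta_j\le t_j\le2j\Delta_j,\qquad5\ell(j-s_0)\le r_j\le7\ell(j-s_0),\\
  \mu_{t_j}\{x>\ell\}\le(j-1)^{-10},\qquad|m(t_j)|\le\e^{-t_j/2}.
\end{gathered}
\end{equation}
Moreover, $\dot s>0$, $|m(t)|\le B\e^{-t/4}$, and $|W_Q|\le1$ on $[0,t_j]$.
\end{proposition}

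We first deduce the main theorem from this proposition.

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
After doubling $B$, we need only consider $\mu_0\in\Ucal_B$ with $\int|\theta|^4\dd\mu_0<B^4$.
Part (1) is Lemma~\ref{lem:saddle}.

Consider any $n$-supplied initial law, and let $t^*\in(0,\infty]$ be the supremum of the times $t_j$ provided by Proposition~\ref{prop:trap}.
Up to time $t^*$, we have $|x(t)|\le|x(0)|+5\ell$, by (F1) and because $\dot x\le0$ on $\{x\ge5\ell\}$.
We also have $|y(t)|\le|y(0)|+3$, because $|\dot y+y|\le3$.
Hence $W_2(\mu_t,\mu_*)\le C_\ell$, where $C_\ell$ depends only on $B$ and $\ell$.
Now apply (F1) to the particles that are in the well at time $t_j$, and the Cauchy--Schwarz inequality with the fourth-moment bound to the others.
For finite $t\in[t_j,t^*]$, this gives
\[
  W_2^2(\mu_t,\mu_*)\le C_\ell\Bigl(\e^{-2(t-t_j)/\ell^2}+(j-1)^{-5}+j^{-2}+\e^{-t/2}\Bigr),
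\]
where the last two terms account for $z$ and $w$.
For large $t$, choose the largest $j$ with $2j\Delta_j\le t/2$.
We obtain $W_2(\mu_t,\mu_*)\le\varepsilon(t)$ up to time $t^*$, for a function $\varepsilon(t)\to0$ that depends only on $B$ and $\ell$.

If $\mu_0\in\Ucal_B$, we may take $n=\infty$ by Lemma~\ref{lem:tails}.
Then $t^*=\infty$ and $r(t)\to\infty$.
Every characteristic leaves the reservoir by (F2), and it then enters the well by Step~2 below.
This proves (2).

For (3), use the law of large numbers and the Dvoretzky--Kiefer--Wolfowitz inequality.
With probability tending to one, the fourth moment of $\mu_0^N$ is at most $B^4$, and the first marginals of $\mu_0^N$ and $\mu_0$ differ by at most $N^{-1/3}$ on every interval.
On this event, Lemma~\ref{lem:tails} shows that $\mu_0^N$ is $n$-supplied, where $(s_0+n)^p=N^{1/3}/2$.
Thus $t^*\ge\exp\sqrt{n/(7\ell)}\ge\exp(N^{1/(7p)})$ for large $N$.
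\end{proof}

\subsection{One period of the clock}

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
We argue by induction on $j$.

\textbf{Step 1 (waiting period).}
While $s\le s_0-1$, we have $\dot s=\omega$ and $\dot m=-m$.
Since $s(0)\le1$, this stage lasts at least $\int_1^{s_0-1}\e^{\sqrt s}\dd s\ge100\Delta_{s_0}$.
While $s\in[s_0-1,s_0]$, we have $\dot s=\omega+s^4\eta'm^2\ge\omega$ and $|\dot m|\le|m|$, and this stage lasts at most $\Delta_{s_0}$.
Hence $t_{s_0}\le s_0\Delta_{s_0}$, and $|m(t)|\le B\e^{-t+2\Delta_{s_0}}\le\e^{-t/2}$ during the second stage.
Throughout both stages, $r=0$ and $W_Q=0$.
Finally, $\mu_t\{x>\ell\}\le s_0^{-10}$ by (F1) and \eqref{eq:supply}.
This proves the proposition for $j=s_0$.

From now on, assume the proposition for $j$, suppose that $7\ell(j+1-s_0)\le n$, and write $\Delta\coloneqq\Delta_j$.
Since $j\ge s_0$, we have $7\ell\le\sqrt j$.

\textbf{Step 2 (transport).}
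While $s\in[j,j+\frac12]$, we have $S=0$, and $P\le7\ell(j-1)^{-10}$ by (F1).
Hence $s^4|W_s|\le C\ell^2j^{-6}\omega$, and $\dot s=(1+o(1))\omega$.
The clock therefore reaches $j+\frac12$ at a time $t'$ with
\begin{equation}\label{eq:transport}
  t'-t_j=(\tfrac12+o(1))\Delta,\qquad r(t')-r_j=(6+o(1))\ell.
\end{equation}
During this stage, $\dot x\le-\dot r$ on $[\ell,6\ell]$.
On $[2\ell,6\ell]$, this follows from $\psi'=1$, $U'\ge0$, and $\alpha'\le0$.
On $[\ell,2\ell]$, it follows from $U'-2\alpha'\ge1/(C\ell)$ and $\dot r\le C\ell\e^{-\sqrt{s_0}}$.

Let $E$ be the set of initial points whose characteristics are in the reservoir at time $t_j$.
By \eqref{eq:transport}, every characteristic starting outside $E$ is in the well from time $t'$ on.
Thus (F2) and \eqref{eq:supply} give
\begin{equation}\label{eq:mass}
  \mu_t\{x>\ell\}\le\mu_0(E)\le(s_0+r_j)^{-10}\le j^{-10}\qquad(t\ge t').
\end{equation}
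Since $y(-y+\alpha\sin y)\le y^2$, we also have, for $t\in[t_j,t']$,
\begin{equation}\label{eq:fresh}
  |y(t)|\le\e^{-t_j+\Delta}|y(0)|\ \text{ on }E,\qquad|m(t)|\le\e^{-t_j/2+\Delta}.
\end{equation}

\textbf{Step 3 (a priori bounds during the exchange).}
Let $t''$ be the smaller of $t'+\Delta$ and the first time at which $s=j+1$.
Since $\dot s=\omega>0$ near $s=j+\frac12$, the clock stays in $[j+\frac12,j+1]$ on $[t',t'']$, and $\sigma=0$ there.
Set
\[
  \Theta(t)^2\coloneqq m(t)^2+\int_Ey(t)^2\dd\mu_0.
\]
All particles in the window start in $E$.
Hence $Q^2\le J\int_Ey^2\dd\mu_0$, and \eqref{eq:Gamma} gives
\begin{equation}\label{eq:q}
  q^2\le\int_Ey^2\dd\mu_0,\qquad|v|\le\Theta,\qquad|Q|\le\Theta,\qquad|W_Q|\sqrt J\le C\omega\Theta.
\end{equation}
From \eqref{eq:y}, \eqref{eq:m}, and the Cauchy--Schwarz inequality, we get $\frac12\frac{\mathrm d}{\mathrm dt}\Theta^2\le(1+C\omega)\Theta^2\le2\Theta^2$.
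Together with \eqref{eq:fresh}, this yields
\begin{equation}\label{eq:Theta}
  \Theta\le2\e^{-t_j/2+3\Delta}\le2\e^{-47\Delta}\qquad\text{on }[t',t''].
\end{equation}
In particular, $j^C\Delta\Theta=o(1)$.
The function $\Gamma$ and its first derivatives are bounded by $j^C$.
Therefore
\begin{equation}\label{eq:small}
  |W_Q|+|W_J|\le j^C\Theta,\qquad|\dot s-\omega|\le j^C\omega\Theta^2,\qquad|\dot x|\le j^C\Theta\ \text{ in the window}.
\end{equation}
It follows that $\dot s=(1+o(1))\omega$.
So the clock reaches $j+1$ at time $t_{j+1}=t''=t_j+(1+o(1))\Delta$, and $r_{j+1}=r(t')$.
Since $\Delta_{j+1}=(1+o(1))\Delta$, the estimates \eqref{eq:transport}--\eqref{eq:small} give every assertion of the proposition for $j+1$, except the last inequality in \eqref{eq:induction}.

\textbf{Step 4 (mass in the window).}
Consider a characteristic with
\[
  |T(x(0))-4\ell-r_{j+1}|\le1\qquad\text{and}\qquad|y(0)|\le\e^{t_j/2}.
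\]
It starts in $E$, by (F2) and \eqref{eq:transport}.
On $[t_j,t']$, as long as $x\ge3\ell$, we have
$|\frac{\mathrm d}{\mathrm dt}T(x)+\dot r|\le y^2\le\e^{-t_j+2\Delta}$,
and the time integral of this error is at most $1$.
Hence $x$ stays above $3\ell$, and $|x(t')-4\ell|\le2$.
By \eqref{eq:small}, we have $|x-4\ell|\le3$, and thus $b(x)=1$, throughout $[t',t_{j+1}]$.
Since $s_0+r_{j+1}\le7\ell j\le j^{3/2}$, \eqref{eq:supply} and Chebyshev's inequality give
\[
  J\ge j^{-3p/2}-B^2\e^{-t_j}\ge j^{-2p}\ge s^{-2p}\qquad\text{on }[t',t_{j+1}].
\]
By \eqref{eq:Gamma}, $\Gamma=J^{-1/2}$ and $q=Q/\sqrt J$ on this interval.

\textbf{Step 5 (exchange).}
In the window, $\alpha=2$.
Moreover, $|(2\sin y-y)\cos y-\sin y|\le Cy^2$ for all $y\in\R$.
Hence \eqref{eq:y} and \eqref{eq:small} give, on $[t',t_{j+1}]$,
\[
  \dot Q=\int\bigl(b'(x)\,\dot x\sin y+b(x)\,\dot y\cos y\bigr)\dd\mu_0=Q-W_QJ+O(j^C\Theta^2),
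  \qquad|\dot J|\le j^C\Theta.
\]
By Step~4 and $|Q|\le\Theta$, it follows that $\dot q=q-\omega(Sv)_2+O(j^C\Theta^2)$.
Combine this with \eqref{eq:m}, and use \eqref{eq:small} to replace $\omega$ by $\dot s$.
We obtain
\[
  \dot v=v-\dot s\,S(s)v+O(j^C\Theta^2).
\]
The linear part has the fundamental matrix $\e^{t-t'}M(s(t))$, and $M$ and $M^{-1}$ are bounded by $C$.
By \eqref{eq:swap}, the value $m(t')$ does not contribute to the first component of the linear solution at time $t_{j+1}$.
Variation of constants, together with \eqref{eq:fresh}, \eqref{eq:q}, and \eqref{eq:Theta}, now gives
\[
  |m(t_{j+1})|\le C\e^{\Delta}\Bigl(|q(t')|+j^C\sup_{[t',t_{j+1}]}\Theta^2\Bigr)\le j^C\e^{-t_j+7\Delta}.
\]
Since $t_j\ge100\Delta$ and $t_{j+1}\le t_j+2\Delta$, the right-hand side is at most $j^C\e^{-42\Delta}\e^{-t_{j+1}/2}\le\e^{-t_{j+1}/2}$.
This closes the induction.
\end{proof}

\section{A cone condition and saddle avoidance}\label{sec:avoid}
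In this section, $F$ is any objective satisfying Assumption~\ref{ass:reg}.
Both positive results use the following standard cone argument.

\begin{lemma}[Invariant cone]\label{lem:cone}
Let $0\le\beta<\lambda$ and $0<\epsilon\le(\lambda-\beta)/10$.
Let $D$ and $a$ be $C^1$ curves on $[0,t_1]$, with values in a Hilbert space and in a Euclidean space, respectively, such that
\[
  |\dot a-\lambda a|\le2\epsilon\|D\|,\qquad\la D,\dot D\ra\le(\beta+\epsilon)\|D\|^2+(\lambda-\beta)|a|^2.
\]
If $|a(0)|>\|D(0)\|/2$, then $|a(t)|>\|D(t)\|/2$ and $|a(t)|\ge\e^{\lambda t/2}|a(0)|$ on $[0,t_1]$.
\end{lemma}
\begin{proof}
As long as $|a|\ge\|D\|/2$, we have $\frac{\mathrm d}{\mathrm dt}\log|a|\ge\lambda-4\epsilon\ge\lambda/2$.
At a first time of equality, we would have $D\ne0$ and
$\frac{\mathrm d}{\mathrm dt}\log\|D\|\le\beta+\epsilon+(\lambda-\beta)/4<\lambda-4\epsilon$.
The ratio $|a|/\|D\|$ would then have a positive derivative at that time, which is impossible.
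\end{proof}

\subsection{The lifted Hessian near a saddle}
Let $\mu_*$ be a critical point with $\lambda\coloneqq\lambda(\mu_*)>\gamma(\mu_*)$.
The operator $H_{\mu_*}$ is a Hilbert--Schmidt perturbation of a multiplication operator that is bounded below by $-\gamma(\mu_*)$.
By Weyl's theorem on the essential spectrum, $-\lambda$ is an isolated eigenvalue of finite multiplicity.
Let $e_1,\dots,e_k$ be an orthonormal basis of its eigenspace.
Fix $\beta\in(\gamma(\mu_*),\lambda)$ such that the rest of the spectrum lies in $[-\beta,\infty)$, and set $\epsilon\coloneqq\min\{1,\lambda-\beta\}/10$.

\begin{lemma}[One-sided stability of the spectral splitting]\label{lem:spectral}
There exist $\varphi_1,\dots,\varphi_k\in C_c^1(\R^d;\R^d)$ and $\delta>0$ with the following property.
Define $\Pi_XD\coloneqq(\la\varphi_i(X),D\ra)_{i=1}^k$.
If $W_2(\Law X,\mu_*)\le\delta$ and $\|Z-X\|\le\delta$, then $1-\epsilon\le\|\Pi_X\|\le1+\epsilon$ and, for all $D\in\Hs$,
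\begin{align}
  |\Pi_X(H_Z+\lambda)D|&\le\epsilon\|D\|,\label{eq:spec1}\\
  -\la D,H_ZD\ra&\le(\beta+\epsilon)\|D\|^2+(\lambda-\beta)|\Pi_XD|^2.\label{eq:spec2}
\end{align}
\end{lemma}
The proof is given in Appendix~\ref{app:spectral}.
Choose $\delta'>0$ with $\delta'\le\lambda\delta/20$ and $\delta'\sum_i\|D\varphi_i\|_\infty\le\epsilon$, and define the closed set
\[
  \Ncal(\mu_*)\coloneqq\bigl\{X\in\Hs:\ W_2(\Law\Psi_t(X),\mu_*)\le\delta\ \text{ and }\ \|\nabla\tF(\Psi_t(X))\|\le\delta'\ \text{ for all }t\ge0\bigr\}.
\]

\begin{proposition}[Cone condition]\label{prop:cone}
If $X,Y\in\Ncal(\mu_*)$ and $\|Y-X\|<\delta$, then $|\Pi_X(Y-X)|\le\|Y-X\|/2$.
\end{proposition}
\begin{proof}
Suppose not, and put $D_t\coloneqq Y_t-X_t$ and $a_t\coloneqq\Pi_{X_t}D_t$.
The derivative of $\varphi_i(X_t)$ in $\Hs$ has norm at most $\delta'\|D\varphi_i\|_\infty$.
Hence \eqref{eq:segment}, \eqref{eq:spec1}, and \eqref{eq:spec2} give the hypotheses of Lemma~\ref{lem:cone} as long as $\|D_t\|\le\delta$.
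Since $|a_t|$ grows exponentially and $|a_t|\le(1+\epsilon)\|D_t\|$, there is a first time at which $\|D_t\|=\delta$, and then $|a_t|\ge\delta/2$.
At that time, \eqref{eq:segment} and \eqref{eq:spec1} give
\[
  2(1+\epsilon)\delta'\ge\bigl|\Pi_{X_t}\bigl(\nabla\tF(Y_t)-\nabla\tF(X_t)\bigr)\bigr|\ge\lambda|a_t|-\epsilon\delta\ge\tfrac25\lambda\delta.
\]
This contradicts the choice of $\delta'$.
\end{proof}

\subsection{Almost-sure avoidance}

\begin{proof}[Proof of Theorem~\ref{thm:avoid}]
Take $\Omega=(\R^d,\rho)$, so that $\Hs$ is separable and $X_0=\Id+\xi$.
Each critical point $\mu_*$ with $\lambda(\mu_*)>\gamma(\mu_*)$ is the center of an open ball whose radius is the number $\delta$ of Lemma~\ref{lem:spectral}.
Since $\Ptwo(\R^d)$ is separable, countably many of these balls cover all such critical points.
If the flow converges to one of these critical points, then $\|\nabla\tF(X_t)\|\to0$.
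Hence $\Psi_n(X_0)\in\Ncal(\mu_*)$ for some integer $n$ and one of the countably many centers $\mu_*$.
It therefore suffices to show that $X_0$ almost surely lies outside $\mathcal Z\coloneqq\Psi_n^{-1}(\Ncal(\mu_*))$, for fixed $n$ and $\mu_*$.

Since the law of $\xi$ has full support, its Cameron--Martin space contains a sequence $(h_i)$ of nonzero vectors that is dense in $\Hs$ \cite{Bogachev}.
Define
\[
  \mathcal Z_i\coloneqq\bigl\{X\in\mathcal Z:\ |\Pi_{\Psi_n(X)}L_{n,X}h_i|>\|L_{n,X}h_i\|/2\bigr\}.
\]
These sets are Borel, because $X\mapsto L_{n,X}h_i$ is a pointwise limit of continuous maps.
They cover $\mathcal Z$.
Indeed, for $X\in\mathcal Z$, the open cone $\{D:|\Pi_{\Psi_n(X)}D|>\|D\|/2\}$ is nonempty by Lemma~\ref{lem:spectral}, and $L_{n,X}$ is invertible.

If $X\in\mathcal Z_i$, then Lemma~\ref{lem:gateaux} and Proposition~\ref{prop:cone} show that $X+\tau h_i\notin\mathcal Z$ for all small $\tau\ne0$.
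Thus $\mathcal Z_i$ meets each line parallel to $h_i$ in a discrete, hence countable, set.
We can write $\xi=\xi'+\zeta h_i$, where $\zeta$ is a nondegenerate real Gaussian variable independent of $\xi'$.
Conditioning on $\xi'$ gives $\mathbb P(X_0\in\mathcal Z_i)=0$ for every $i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pointwise}]
Let $\bar\theta$ be a point at which the least eigenvalue $-\lambda$ of $A(\mu_*,\bar\theta)$ is negative.
Let $\Pi$ be the orthogonal projection onto its eigenspace, and choose $\beta\in[0,\lambda)$ such that the other eigenvalues are at least $-\beta$.
There is a closed ball $O$ centered at $\bar\theta$ such that $\|A(\mu_t,\theta)-A(\mu_*,\bar\theta)\|\le(\lambda-\beta)/10$ for $\theta\in O$ and all large $t$.

Let $n$ be a large integer, and consider two characteristics that remain in $O$ for $t\ge n$.
Their difference $D$ and $a=\Pi D$ satisfy the differential inequalities of Lemma~\ref{lem:cone} with $\epsilon=(\lambda-\beta)/10$.
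Since $D$ is bounded, $D(n)$ cannot be a nonzero vector in the range of $\Pi$.
By Fubini's theorem, the positions at time $n$ of all such characteristics form a closed Lebesgue-null set.
The characteristic flow is bi-Lipschitz, so their initial points form a $\mu_0$-null set.

The interiors of countably many balls $O$ cover the set where $A(\mu_*,\cdot)$ has a negative eigenvalue.
Hence the limit of $\mu_0$-a.e.\ characteristic lies outside this set, and the law of this limit is $\mu_*$.
If $R$ is convex, then the integral operator with the kernel $K$ in \eqref{eq:AK} is also nonnegative, so $H_{\mu_*}\succeq0$.
\end{proof}

\section{Examples, sharpness, and limitations}\label{sec:examples}

\subsection{Objectives above the threshold}

\begin{example}\label{ex:gamma0}
Theorem~\ref{thm:avoid} covers every strict saddle with $\gamma(\mu_*)=0$.
This includes the following cases.
\begin{enumerate}
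\item In \eqref{eq:model}, take the weight decay $V(\theta)=\varrho|\theta|^2/2$ with $\varrho\ge\sum_i\|\partial_iR\|_\infty\|\nabla^2\Phi_i\|_\infty$.
Then $A\succeq0$ everywhere.
This condition does not involve $\nabla^2R$, so it allows strict saddles.
\item In \eqref{eq:model}, let $\mu_*$ be a critical point with full support.
Then $G(\mu_*,\cdot)$ and $A(\mu_*,\cdot)$ vanish identically, and $A(\mu,\cdot)\to0$ uniformly as $\mu\to\mu_*$.
\item Suppose that $\|A(\mu,\cdot)\|_{L^\infty(\mu)}\le C\|G(\mu,\cdot)\|_{L^2(\mu)}$ for all $\mu$ near the critical point $\mu_*$.
Since $A$ is continuous and measures with full support are dense, the same bound holds for the supremum of $\|A(\mu,\cdot)\|$ over $\R^d$.
\end{enumerate}
\end{example}

\subsection{Sharpness of the threshold}

\begin{corollary}\label{cor:sharp}
Let $\rho$ be the standard Gaussian law on $\R^4$, and let $\lambda_0>0$ and $\delta>0$.
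There exist $F$ and $\xi$ satisfying the hypotheses of Theorem~\ref{thm:avoid} such that, with probability at least $1-\delta$, the flow converges to a critical point $\mu_*$ with $\lambda(\mu_*)=\gamma(\mu_*)=\lambda_0$.
\end{corollary}
\begin{proof}
Take the objective of Theorem~\ref{thm:trap} with $B$ as in Remark~\ref{rem:class}, and multiply it by $\lambda_0$, which only rescales time.
Let $(g_i)$ be a sequence in $C_c^1(\R^4;\R^4)$ whose span is dense in $L^2(\rho;\R^4)$.
Let $\xi=\sum_ia_i\zeta_ig_i$, where the $\zeta_i$ are independent standard Gaussian variables, $a_i>0$, and $\sum_ia_i\|g_i\|_{C^1}\le\delta/2$.
The law of $\xi$ has full support.
By Markov's inequality, $\|\xi\|_{C^1}\le1/2$ with probability at least $1-\delta$, and on this event $(\Id+\xi)_\#\rho\in\Ucal_B$.
\end{proof}

\subsection{Limitations}
The threshold is sharp over the class of objectives in Assumption~\ref{ass:reg}.
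We do not claim that every saddle with $\lambda\le\gamma$ attracts a large set.
The loss in Theorem~\ref{thm:trap} is smooth but not analytic, and the proof uses the exact cancellation \eqref{eq:swap}.
Thus we establish stability under changes of the initial law, but not under changes of the objective.
The construction also uses the unbounded support of the initial law and one zero eigenvalue of the Hessian, which carries the clock.
We leave open whether avoidance holds below the threshold for analytic or for generic objectives.
All our results concern continuous time.

\appendix
\section{Technical proofs}\label{sec:technical}

\subsection{Tail estimates}\label{app:tails}
\begin{proof}[Proof of Lemma~\ref{lem:tails}]
Suppose that $x>\ell$ and $T(x)>r$.
Since $T(x)\le x\e^{\nu x^2}$ and $s_0\le2\e^{\nu x^2}$, we have $s_0+r\le\e^{2\nu x^2}$ for large $\ell$.
As $20\nu<1/B$, it follows that
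\[
  \mu_0\{x>\ell,\ T(x)>r\}\le(s_0+r)^{-10}\int_\ell^\infty B\e^{20\nu x^2-x^2/B}\dd x\le\tfrac12(s_0+r)^{-10}.
\]

Suppose next that $|T(x)-4\ell-r|\le1$, so that $x>0$ and $T(x)\le s_0+r$.
If $x\le8\ell$, then $\e^{\nu x^2}\le s_0^{64}$.
If $x>8\ell$, then $T(x)\ge\e^{\nu(x-1)^2}\ge\e^{\nu x^2/2}$.
In both cases, $\e^{\nu x^2}\le(s_0+r)^{64}$.
On the interval $[4\ell+r-1,4\ell+r+1]$, the density of $T(x)$ under $\mu_0$ therefore satisfies
\[
  \frac{f(x)}{T'(x)}\ge B^{-1}\e^{-(B+\nu)x^2}\ge B^{-1}(s_0+r)^{-(p-1)}\ge(s_0+r)^{-p}.
\]
The interval has length $2$, which gives the lower bound.
\end{proof}

\subsection{Stability of the spectral splitting}\label{app:spectral}
\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
Enlarging the probability space does not change the quantities in the statement.
We may therefore assume that it carries a random variable $X_*$ with law $\mu_*$ and $\|X-X_*\|\le\delta$.
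Define $\Pi_*D\coloneqq(\la e_i(X_*),D\ra)_{i=1}^k$, so that $\|\Pi_*\|=1$.
Write $H_Z=A_Z+K_Z$ for the splitting into the multiplication part and the integral part.

\textbf{The splitting at $X_*$.}
The subspace of functions of $X_*$ is invariant under $H_{X_*}$, which acts there as $H_{\mu_*}$.
On its orthogonal complement, $\E[D\,|\,X_*]=0$, so $H_{X_*}$ acts as $A_{X_*}\succeq-\beta$.
Hence
\begin{equation}\label{eq:star}
  \Pi_*(H_{X_*}+\lambda)=0,\qquad H_{X_*}+(\lambda-\beta)\Pi_*^*\Pi_*\succeq-\beta.
\end{equation}

\textbf{Small errors.}
Call a quantity \emph{small} if it can be made arbitrarily small, uniformly in the admissible $X$ and $Z$, by first choosing each $\varphi_i$ close to $e_i$ in $L^2(\mu_*)$ and then choosing $\delta$ small.
Since the $\varphi_i$ are Lipschitz, $\|\Pi_X-\Pi_*\|$ is small.
This proves the bounds on $\|\Pi_X\|$.

We have $\|Z-X_*\|\le2\delta$, the measure $\mu_*$ is tight, and $A$ is jointly continuous.
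Hence $A(\Law Z,Z)-A(\mu_*,X_*)$ tends to zero in probability as $\delta\to0$, uniformly in $X$ and $Z$.
The same holds for $K$ on the product space.
Since $K$ is bounded, $K_Z-K_{X_*}$ is small in Hilbert--Schmidt norm.
Since $A$ is bounded and $|e_i|^2\in L^1(\mu_*)$, the norms $\|(A_Z-A_{X_*})e_i(X_*)\|$ are small.
By self-adjointness, $\|\Pi_*(H_Z-H_{X_*})\|$ is small, and \eqref{eq:spec1} follows from the first identity in \eqref{eq:star}.

\textbf{The lower bound.}
Let $\mathcal G$ be the event $\{\|A(\Law Z,Z)-A(\mu_*,X_*)\|\le\epsilon/2\}$, whose complement has small probability.
Write $D_1=\mathbf 1_{\mathcal G}D$ and $D_2=D-D_1$.
Since $\beta>\gamma(\mu_*)$, the definition \eqref{eq:rates} gives $A(\Law Z,\cdot)\succeq-\beta$ on all of $\R^d$ when $\delta$ is small.
Thus
\[
  \la D,A_ZD\ra\ge\la D_1,A_{X_*}D_1\ra-\tfrac\epsilon2\|D_1\|^2-\beta\|D_2\|^2.
\]
The operator $K_{X_*}+(\lambda-\beta)\Pi_*^*\Pi_*$ is given by a fixed kernel in $L^2(\mu_*\otimes\mu_*)$, evaluated at $(X_*,X_*')$.
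Restricting this kernel to $\mathcal G\times\mathcal G$ therefore changes the operator by a small amount.
Together with the smallness of $K_Z-K_{X_*}$ and $\Pi_X-\Pi_*$, this gives
\[
  \la D,K_ZD\ra+(\lambda-\beta)|\Pi_XD|^2\ge\la D_1,K_{X_*}D_1\ra+(\lambda-\beta)|\Pi_*D_1|^2-\tfrac\epsilon2\|D\|^2.
\]
Adding the last two inequalities and applying \eqref{eq:star} to $D_1$ proves \eqref{eq:spec2}.
\end{proof}

\end{document}
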